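# Composing Epistemic Learning Programs

Claude

*Autonomous unpublished manuscript*

### A Strict Hierarchy and an Exponential Lower Bound

**Abstract.** Ardeshir and Ramezanian describe every finite $K45$ action model by a learning program, and they rank programs by their number of recursion variables. We show that running programs one after another removes neither this hierarchy nor the exponential cost of their translation. For each $k\ge1$ we give a two-agent $KD45$ action that has a program with $k$ variables but is not a composition of programs with fewer. We also give such actions with at most $m$ events for which every composition contains a program with $\Omega(m)$ variables and size $2^{\Omega(m)}$. For two agents, $O(m)$ variables and size $2^{O(m)}$ always suffice. The lower bounds allow any number of factors, arbitrary epistemic preconditions, and $S5$ factors at no cost, but no factual change. They hold when the composition must be correct on all finite $K45$ states, and also when inputs, outputs and intermediate states are all $KD45$.

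## 1 Introduction

In recursion theory, one unbounded search is enough. By Kleene's normal form theorem, every computable function is obtained by searching once and then applying a primitive recursive function. Composition is essential here, since one function prepares a code that another reads.

Ardeshir and Ramezanian [1] proposed a recursion theory for *epistemic functions*, the maps on epistemic states induced by the action models of Baltag, Moss and Solecki [2]. Building on the learning operator of [8], they generate actions from tests by alternative, concurrent, wrong and recursive learning. Their two main theorems say that every finite $K45$ action has a program, and that the number of dependent recursions gives a strict hierarchy.

Composition is missing from their operations, and it could change both theorems. Two actions in succession act like their product, so small factors can describe a large action. A factor can also leave traces in the agents' beliefs for later factors to test. Moreover, every $S5$ action has a program without recursion [1, Proposition 3.8], so a complicated action might split into an $S5$ part and a few simple deceptions. We therefore ask:

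> can every $K45$ epistemic function be composed from short programs, or from programs with a fixed amount of recursion?

Both answers are negative, already for two agents and actions whose only preconditions are $p$ and $\neg p$. The hierarchy stays strict at every level under composition (Theorem 4.4). The unwinding construction of [1] is optimal for two agents, up to a constant factor in the number of variables and in the exponent of the size (Theorem 4.5).

Here composition means executing complete programs in sequence, without factual change. The result must be right up to bisimilarity on all finite $K45$ states. Alternatively, one may restrict to finite $KD45$ states throughout, including the intermediate ones.

Both theorems come from one construction. To a digraph $G$ we attach an action $W(G)$ that behaves like a prime: however it is factored, a single factor must carry $G$ in its non-$S5$ part (Theorem 3.4).

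Section 2 fixes the notions we use. Section 3 introduces the actions $W(G)$, and Section 4 derives the two main theorems. Section 5 discusses related and further work. The longer proofs are in the Appendix.

## 2 Backgrounds

### 2.1 Action Models and Factorizations

There are two agents, $a$ and $b$. If $c$ is one of them, $\bar c$ is the other. Formulas are built from atoms by $\neg,\wedge,K_a,K_b$ and have the usual Kripke semantics. We fix an atom $p$.

Write $c[w]$ for the set of $c$-successors of $w$. A frame is $K45$ if $w'\in c[w]$ implies $c[w']=c[w]$. A $K45$ frame is $KD45$ if always $c[w]\neq\emptyset$, and $S5$ if always $w\in c[w]$.

A *state* is a finite pointed $K45$ model. An *action* is a finite pointed $K45$ frame whose points $e$, called events, have preconditions $pre(e)$. Points unreachable from the actual point are discarded. The update $M*N$ consists of the pairs $(w,e)$ with $w\models pre(e)$, with componentwise arrows and the valuation of $w$. It is defined when the actual world satisfies the precondition of the actual event.

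**Definition 2.1.** Let $\mathcal C$ be the class of $K45$ states or the class of $KD45$ states. A sequence of actions $N_1,\dots,N_r$, with $r\geq1$, is a *$\mathcal C$-factorization* of $N$ if the following holds. Whenever $M\in\mathcal C$ and $M*N$ is defined and in $\mathcal C$, all the states $M*N_1*\dots*N_i$ are defined and in $\mathcal C$, and the last is bisimilar to $M*N$.

Even for $r=1$ this asks less than bisimilarity of actions; compare [9].

**Remark 2.2.** In [1] only *applicable* formulas are evaluated. Applicability is expressible in the usual semantics: put $app(q)=\top$ for atoms, $app(\neg\varphi)=app(\varphi)$, $app(\varphi\wedge\psi)=app(\varphi)\wedge app(\psi)$ and $app(K_c\varphi)=\neg K_c\bot\wedge K_c\,app(\varphi)$. Our factors have arbitrary preconditions, so we may replace $\varphi$ by $\varphi\wedge app(\varphi)$. The lower bounds therefore hold under either convention.

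### 2.2 Boards and Cells

It is convenient to draw worlds and events as edges.

**Definition 2.3.** A *board* is a finite directed multigraph. Each vertex is owned by $a$ or by $b$. Each edge joins vertices with different owners and is labelled $p$ or $\neg p$.

A board gives a $K45$ model whose worlds are its edges. The $c$-successors of an edge are the edges leaving its $c$-owned end. The label gives the value of $p$, and all other atoms are false. For an $a$-vertex $v$, the state $M(v)$ is obtained by adding a new $b$-vertex with a $p$-edge to $v$. This new edge is the actual world.

**Definition 2.4.** A *$c$-cell* of an action $N$ is a set $c[e]$, or the empty set, tagged with the owner $c$. The *cell graph* $\Gamma(N)$ has the cells as vertices. For each $c$-cell $C$ and each $e\in C$ it has an edge $e:C\to\bar c[e]$. The *initial cell* is $a[e_0]$, where $e_0$ is the actual event.

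A cell is *truthful* if every event $e$ in every cell reachable from it, itself included, satisfies $e\in a[e]\cap b[e]$. Deleting the truthful cells from $\Gamma(N)$ gives $\Gamma^\circ(N)$.

Empty cells are truthful. If $N$ is $S5$, then $\Gamma^\circ(N)$ is empty.

### 2.3 Learning Programs

The terms of [1] are
$$\alpha::=\ ?\varphi\ \mid\ X\ \mid\ L_B(\alpha_1,\dots,\alpha_j)\ \mid\ \alpha_1\cap\alpha_2\ \mid\ \psi|_B\alpha\ \mid\ \mu X.\alpha ,$$
where $B\subseteq\{a,b\}$. A *program* is a well-formed closed term.

Terms have a precondition and a group of agents. We have $pre(?\varphi)=\varphi$ and $pre(\psi|_B\alpha)=\psi$, and the other operators inherit the precondition of their first argument. The group of $\psi|_B\alpha$ is $B$. A variable has the precondition and group of its binder. The two arguments of $\cap$ must have equal preconditions and disjoint groups.

The *size* of a program is the number of nodes of its syntax tree, with formulas costing nothing. A program *has $k$ variables* if $k$ variable names occur in it, where names may be reused. This is how we read the count of dependent recursions in [1, Definition 4.14]. A program with $\mu$-nesting depth $k$ can be written with $k$ names, so our lower bounds also apply to nesting depth.

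The semantics in [1, Definitions 3.2 and 4.7] creates arrows at the nodes $L_B$ and copies them elsewhere. We restate it in closed form. The *$c$-route* from a node moves through the syntax tree as follows.

- At $L_B(\alpha_1,\dots,\alpha_j)$, stop if $c\in B$, and otherwise go to $\alpha_1$.
- At $\psi|_B\alpha$, go to $\alpha$ if $c\in B$, and otherwise fail.
- At $\alpha_1\cap\alpha_2$, go to the argument whose group contains $c$. Fail if there is none.
- At $\mu X.\alpha$, go to $\alpha$. At $X$, go to its binder. At $?\varphi$, fail.

A node $\nu=L_B(\alpha_1,\dots,\alpha_j)$ contributes events $(\nu,i)$ with preconditions $pre(\alpha_i)$. For each $c\in B$, these events are partitioned into *$c$-classes*. Let $\mathrm{pt}_c(\nu)$ be the $c$-class of $(\lambda,1)$ if the $c$-route from $\nu$ stops at $\lambda$. Let it be empty if the route fails or never ends.

The $c$-successors of $(\nu,i)$ form its $c$-class if $c\in B$, and form $\mathrm{pt}_c(\alpha_i)$ otherwise. The actual event of a program $\alpha$ has precondition $pre(\alpha)$ and $c$-successors $\mathrm{pt}_c(\alpha)$. We identify a program with this action.

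In [1], two arguments give events of the same $c$-class when their $c$-successors match up to bisimilarity. Our lower bounds hold for arbitrary partitions, so it does not matter how this test is read under a $\mu$. In the programs we construct, the arguments of $L_c$ have no $c$-successors, and so they form a single class.

## 3 Prime Actions

Call a digraph $G$ on $\{1,\dots,n\}$ *admissible* if each vertex has an out-neighbour other than itself. Loops are allowed.

**Definition 3.1.** The *modes* of an admissible digraph $G$ are its vertices and new symbols $z_0,\dots,z_n$. The transitions are
$$h\xrightarrow{p}h'\ \text{ for each edge of }G,\qquad h\xrightarrow{p}z_h\ \text{ and }\ z_h\xrightarrow{\neg p}z_{h-1}\ \ (1\le h\le n),\qquad z_h\xrightarrow{p}z_h\ \ (0\le h\le n).$$
Form the board with vertices $(q,c)$, owned by $c$, and an edge $(q,c)\to(q',\bar c)$ labelled $\chi$ for each transition $q\xrightarrow{\chi}q'$. The action $W(G)$ is $M((1,a))$, with the labels read as preconditions.

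Every mode has a $p$-transition, so $W(G)$ is $KD45$. It has at most $2|E(G)|+6n+3$ events.

**Example 3.2.** Let $G$ be the complete digraph on $n\geq2$ vertices, with loops. Follow a chain "$a$ considers it possible that $b$ considers it possible that …" in the updated state. While the mode is a vertex $h$, the current agent believes $p$. She considers it possible that the other agent is in any vertex mode, or in mode $z_h$. Once $z_h$ is reached, at most $h$ worlds with $\neg p$ can occur in the rest of the chain.

**Definition 3.3.** A digraph $\Gamma$ *carries* $G$ if there are partial maps $f_0,f_1,\dots$ from the vertices of $\Gamma$ to those of $G$, with $f_0$ nonempty, such that

> if $f_t(C)=h$ and $h\to h'$ in $G$, then $f_{t+1}(C')=h'$ for some edge $C\to C'$ of $\Gamma$.

The maps may depend on $t$, because another factor may supply a clock.

**Theorem 3.4.** *Let $G$ be admissible, and let $N_1,\dots,N_r$ be a $K45$-factorization or a $KD45$-factorization of $W(G)$. Then $\Gamma^\circ(N_i)$ carries $G$ for some $i$.*

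**Proof.** See the Appendix. ⊣

The proof has two parts. First, $W(G)$ changes nothing in a state where $p$ holds everywhere. This prevents the factors from recording their choices in such states. Along a suitable long path they must therefore choose independently of one another. Second, entering $z_h$ is an irrevocable decision, and independent factors cannot all be allowed to make it. The one factor that decides must itself keep track of $h$.

## 4 Learning by Composition

### 4.1 The Graph of a Program

Each nonempty cell of a program $\alpha$ is a class at some node $L_B$, where we say it is *located*. If $B=\{a,b\}$, the cell is truthful. Hence every $c$-cell of $\Gamma^\circ(\alpha)$ is located at a node $L_c$. In particular, the number of vertices of $\Gamma^\circ(\alpha)$ is at most the size of $\alpha$.

For a node $\nu$, put $\mathrm{In}(\nu)=\{\mathrm{pt}_a(\nu),\mathrm{pt}_b(\nu)\}$. Let $\mathrm{Out}(\nu)$ be the union of the sets $\mathrm{In}(\lambda)$, where $\lambda$ ranges over the binders of the variables free in $\nu$. If $\alpha$ has $k$ variables, then $\mathrm{Out}(\nu)$ has at most $k$ cells of each owner.

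**Lemma 4.1.** *Let $\nu$ be a node of $\alpha$, let $\nu'$ range over its children, and let $C\to C'$ be an edge of $\Gamma^\circ(\alpha)$.*

1. *If $C$ is located in the subtree of $\nu$ and $C'$ is not, then $C'\in\mathrm{Out}(\nu)$.*
2. *If $C'$ is located at $\nu$, then $C'\in\mathrm{In}(\nu)$.*
3. *If $C'$ is located in the subtree of $\nu'$, and $C$ neither there nor at $\nu$, then $C'\in\mathrm{In}(\nu)$.*
4. $\mathrm{Out}(\nu')\subseteq\mathrm{Out}(\nu)\cup\mathrm{In}(\nu)$.

**Proof.** The cell $C'$ is found by a route that starts at a child of the location of $C$. A route moves only from a node to a child, or from a variable to its binder. In case 1 it leaves the subtree through a free variable of $\nu$. In case 2 it stops at $\nu$. In case 3 it starts outside the subtree of $\nu'$ and can enter only from $\nu$. Finally, a variable free in $\nu'$ is either free in $\nu$ or bound at $\nu$. ⊣

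**Proposition 4.2.** *If $\Gamma^\circ(\alpha)$ carries a digraph in which every vertex has at least $k$ out-neighbours, then $\alpha$ has at least $k$ variables.*

**Proof.** Let $Z$ be the union of the domains of the maps $f_t$. Choose $C\in Z$ whose location $\nu$ is as deep as possible, and let $c$ be its owner. Then $C$ has $k$ distinct out-neighbours in $Z$. They are $\bar c$-cells, so they are not located at $\nu$. By the choice of $C$, they are not located below $\nu$ either. By Lemma 4.1(1), they all lie in $\mathrm{Out}(\nu)$. ⊣

To obtain bounds that are linear in the number of events, we need sparse graphs. By an *expander* we mean a $\Delta$-regular undirected multigraph on $n\ge2$ vertices whose eigenvalues, apart from one copy of $\Delta>0$, have absolute value at most $\Delta/8$. We regard it as a digraph through its adjacency relation. It is connected, hence admissible.

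For every square $n$, the Margulis–Gabber–Galil graph is $8$-regular, with nontrivial eigenvalues at most $5\sqrt2<8$ in absolute value [12, Section 8]. A fixed power of it is an expander. So expanders of one fixed degree exist for all squares $n\geq4$.

**Proposition 4.3.** *If $\Gamma^\circ(\alpha)$ carries an expander on $n$ vertices, then $\alpha$ has at least $\lfloor n/16\rfloor$ variables and size at least $2^{\lfloor n/16\rfloor}$.*

**Proof.** See the Appendix. ⊣

### 4.2 Two Main Theorems

In both theorems, $\mathcal C$ is either class of Definition 2.1.

#### 4.2.1 The Hierarchy under Composition

**Theorem 4.4.** *For every $k\ge1$ there is a two-agent $KD45$ action $W_k$, with preconditions $p$ and $\neg p$, such that:*

1. *$W_k$ is bisimilar to a program with $k$ variables;*
2. *every $\mathcal C$-factorization of $W_k$ into programs and $S5$ actions contains a program with at least $k$ variables.*

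**Proof.** See the Appendix. ⊣

Let $\mathrm{Comp}_k$ be the set of partial functions on $K45$ states, taken up to bisimilarity, that are compositions of programs with at most $k$ variables. The theorem gives
$$\mathrm{Comp}_0\subsetneq\mathrm{Comp}_1\subsetneq\mathrm{Comp}_2\subsetneq\cdots .$$

#### 4.2.2 The Cost of Representing an Action

**Theorem 4.5.**

1. *There is $\varepsilon>0$ such that, for all large $m$, some two-agent $KD45$ action with at most $m$ events and preconditions $p,\neg p$ has the following property. Each of its $\mathcal C$-factorizations into programs and $S5$ actions contains a program with at least $\varepsilon m$ variables and size at least $2^{\varepsilon m}$.*
2. *Every two-agent $K45$ action with $m$ events is bisimilar to a single program with at most $2m$ variables and size $O(4^m)$.*

**Proof.** See the Appendix. ⊣

Part 2 is the construction of [1, Theorem 4.12] with its cost counted. Part 1 shows that this cost remains exponential when we allow composition, allow new preconditions, and ask only for the same effect on states.

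## 5 Concluding Remarks and Further Work

### 5.1 Related Works

The closest result is [1, Theorem 4.15], which concerns single programs up to bisimilarity of actions. Its proof treats two levels and then appeals to chains of $k$ loops. A plain chain of loops can be written with two alternating variables, so we have not relied on that argument. French, Hales and Tay [10] give a language with learning and sequential composition, but without fixed points. It represents any action up to a prescribed modal depth, whereas we require agreement at all depths.

Variable hierarchies are known to be strict for the modal $\mu$-calculus [5] and infinite for the games $\mu$-calculus [3]. We borrow from that work the use of cliques as witnesses. The proof of the variable bound in Proposition 4.3 is modelled on the robber's strategies in the entanglement game [4]. The use of expanders and balanced separators to bound the size of expressions is due to Gruber and Holzer [11]. A related exponential bound for reducible flow graphs appears in [6]. These results concern one expression at a time. The main addition here is Theorem 3.4, which reduces an arbitrary composition to one factor, at the price of the time-dependent maps $f_t$.

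The word *prime* follows Krohn and Rhodes [13]. Prime automata in the sense of [14, 7] are those that are not intersections of smaller automata. Our factors may be larger than the action they compute, and each reads the output of the previous one. The passage from injectivity to surjectivity in Lemma 6.3 is in the spirit of the Garden of Eden theorem [15].

### 5.2 Further Work

Our lower bounds do not cover composition nested inside $L_B$ or $\mu$, or factors that change facts. Nor do they cover sequences that need only be correct on $KD45$ inputs but may pass through non-serial states. In that setting a factor can record a choice by making an agent absent, and the first half of our proof fails.

The constant $\varepsilon$ obtained here is very small. It would be interesting to find the true base of the exponential in Theorem 4.5.

## 6 Appendix

### 6.1 Updating Boards

An edge $e$ of $\Gamma(N)$ is *enabled* at an edge $w$ of a board if $w\models pre(e)$. The *product board* has a vertex $v\otimes C$ for each vertex $v$ and cell $C$ with the same owner. Whenever $e:C\to C'$ is enabled at $w:v\to v'$, it has an edge $v\otimes C\to v'\otimes C'$ with the label of $w$. Products associate to the left. We write $q$ for the cell of $W(G)$ formed by the edges leaving $(q,c)$, since the owner is always clear.

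Write $v\simeq v'$ if $v$ and $v'$ have the same owner and are bisimilar as vertices of edge-labelled graphs. Write $v\approx_jv'$ if they have the same owner and are bisimilar to depth $j$. Since boards are finite, $\simeq$ is the intersection of the relations $\approx_j$.

A vertex is *pure* if all edges reachable from it are labelled $p$. It is *serial* if all vertices reachable from it have an outgoing edge. Its *height* is the supremum of the lengths of paths from it. The height of $v\otimes C$ is at most that of $v$. If $v$ is pure, then $v\otimes q\simeq v$ for every mode $q$.

**Lemma 6.1.** *Let the preconditions of $N$ have modal depth at most $d$.*

1. *Suppose two edges have the same label, $\approx_d$-equivalent $a$-ends and $\approx_d$-equivalent $b$-ends. Then they satisfy the same formulas of depth at most $d$, whatever their directions.*
2. *If $v\approx_{j+d}v'$, then $v\otimes C\approx_jv'\otimes C$. Hence products respect $\simeq$.*

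**Proof.** For 1, use induction on $d$. The formula $K_c\varphi$ is evaluated on the edges leaving the two $c$-ends. These can be matched so that labels agree and corresponding ends are $\approx_{d-1}$-equivalent.

For 2, use induction on $j$. If $v\approx_{j+1+d}v'$, their outgoing edges can be matched with equal labels and $\approx_{j+d}$-equivalent heads. By 1, matched edges enable the same events. ⊣

From here to the end of Section 6.2, fix a $\mathcal C$-factorization $N_1,\dots,N_r$ of $W(G)$, with initial cells $I_1,\dots,I_r$.

**Lemma 6.2.** *Let $v$ be an $a$-vertex. If $\mathcal C=KD45$, assume that every vertex reachable from $v$ has an outgoing $p$-edge. Then*
$$v\otimes I_1\otimes\dots\otimes I_r\simeq v\otimes 1 .$$
*If $\mathcal C=KD45$, each $v\otimes I_1\otimes\dots\otimes I_i$ is also serial.*

**Proof.** Say that a state *presents* $u$ if the $a$-successors of its actual world are the edges leaving $u$, and the submodel they generate is the model of the board reachable from $u$. Thus $M(v)$ presents $v$.

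Suppose $M$ presents $u$ and $M*N$ is defined. Then $M*N$ presents $u\otimes I$, where $I$ is the initial cell of $N$. Indeed, let $w$ leave a $c$-vertex $u_1$ for $u_2$, and let $e:C\to C'$ be enabled at $w$, with $C$ a $c$-cell. Since $c[e]=C$ and $\bar c[e]=C'$, the $c$-successors of $(w,e)$ are the edges leaving $u_1\otimes C$, and its $\bar c$-successors are those leaving $u_2\otimes C'$.

A $KD45$ state presents only serial vertices. Bisimilar states present bisimilar vertices: relate two vertices with the same owner when their outgoing edges match up to bisimilarity of worlds. Finally, $M(v)*W(G)$ is defined, and both it and $M(v)$ lie in $\mathcal C$. Now apply Definition 2.1. ⊣

### 6.2 Proof of Theorem 3.4

Let $d\ge1$ bound the modal depth of all preconditions of the factors, and let $s$ be their total number of cells. Put
$$D=rd,\qquad J=2D+1 .$$
A vertex is *tall* if its height exceeds $D$. Tallness is invariant under $\approx_{D+1}$.

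A *chain* is a path $x_0\to\dots\to x_t$ of pure vertices that starts at an $a$-vertex. It is *tall* if $x_t$ is, in which case all its entries are. A *run* of $N_i$ on it is a path $I_i=C_0\to\dots\to C_t$ in $\Gamma(N_i)$ whose edges are enabled at the corresponding edges of the chain. The chain $(x_j\otimes C_j)_{j\le t}$ is then an *$N_i$-image* of the given one.

Once the owner is fixed, pure vertices of finite height are, up to $\simeq$, the hereditarily finite sets. Edges lead from a set to its members. Let $V_j$ be the finite collection of sets of height at most $j$. Define truncations by $y|0=\emptyset$ and $y|(j+1)=\{y'|j:y'\in y\}$. Then $y|j\in V_j$ and $y|j\approx_jy$.

Let $\mathcal S(t,m)$ be the finite set of tall chains $x_0\ni\dots\ni x_t$ with $x_0\in V_m$.

**Lemma 6.3.** *If $\mathcal C=K45$, then for all $i,t,m$, the $N_i$-image relation on $\mathcal S(t,m)$ is a permutation.*

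**Proof.** A *final image* of a chain is obtained by taking an $N_1$-image, then an $N_2$-image of that, and so on up to $N_r$. We first show, by induction on length, that a tall final image of a chain of sets is that chain itself.

For length $0$, this follows from Lemma 6.2 and $x\otimes1\simeq x$. Now take a tall final image of $(x_0,\dots,x_{t+1})$. By induction it has the form $(x_0,\dots,x_t,y)$, with $y\in x_t$. Suppose $y\ne x_{t+1}$.

There is $y'\ne y$ with $y'\approx_Dy$. To see this, use tallness to choose $y=y_0\ni\dots\ni y_D$. Let $y'_D$ be any set of greater height than $y$, and put $y'_j=y_j\cup\{y'_{j+1}\}$. Then $y'_j\approx_{D-j}y_j$, and $y'=y'_0$ has greater height than $y$.

Now put
$$x'_t=(x_t\setminus\{y\})\cup\{y'\},\qquad x'_j=x_j\cup\{x'_{j+1}\}\quad(j<t).$$
Then $(x'_0,\dots,x'_t,x_{t+1})$ is a chain, entrywise $\approx_D$-equivalent to the original. By Lemma 6.1, the same $r$ runs can be performed on it in turn. The resulting final image again ends in $y$, because its last entry depends only on $x_{t+1}$ and the last cells of the runs. By induction its previous entry is $x'_t$. So $y\in x'_t$, a contradiction.

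Conversely, by the definition of the product, every chain starting at $x_0\otimes I_1\otimes\dots\otimes I_r=x_0$ is a final image of some chain starting at $x_0$. By what we just proved, every tall chain is therefore a final image of itself.

Heights never increase, so a tall final image is reached only through tall chains. Hence the $r$ image relations on $\mathcal S(t,m)$ compose to the identity. So do the maps they induce on the power set of $\mathcal S(t,m)$. That power set is finite, so each of these maps is a bijection. A union-preserving bijection is an order automorphism, and it therefore permutes the singletons. ⊣

Suppose chains $x^0,\dots,x^r$ of equal length are given. Let $Q_i(t)$ be the set of last cells $C$ of runs of $N_i$ on $x^{i-1}_0,\dots,x^{i-1}_t$ for which $x_t^{i-1}\otimes C$ is tall. Call $C'\in Q_i(t+1)$ a *successor* of $C\in Q_i(t)$ if some edge $C\to C'$ is enabled at $x^{i-1}_t\to x^{i-1}_{t+1}$. Every member of $Q_i(t+1)$ is a successor of some member of $Q_i(t)$.

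**Lemma 6.4.** *There is $\ell\ge(n+1)^s$ such that, with $T=2s\ell$ and $T^+=T+2J+1$, there are tall chains $x^0,\dots,x^r$ of length $T^+$ satisfying the following for $1\le i\le r$.*

(a) *$Q_i(0)=\{I_i\}$, and $x^{i-1}_t\otimes C\simeq x^i_t$ for every $C\in Q_i(t)$.*

(b) *For $t<T^+$, every member of $Q_i(t)$ has a successor.*

(c) *Each block $[j\ell,(j+1)\ell)$ with $0\le j<2s$ contains indices $t$ and $t+2$ such that $x^{i-1}_t\approx_Jx^{i-1}_{t+2}$.*

**Proof.** *Case $\mathcal C=KD45$.* Take the board formed by a cycle of two $p$-edges, and write $\omega$ for either vertex. Let every $x^i$ be the path around this cycle. Any pure serial vertex is $\simeq$ to the $\omega$ with the same owner. By Lemma 6.2 and induction on $i$, we get $\omega\otimes I_i\simeq\omega$. So every run can be continued, and $\omega\otimes C\simeq\omega$ for each of its cells. This gives (a) and (b), and (c) holds for any $\ell\geq3$.

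*Case $\mathcal C=K45$.* Let $\ell$ be a large multiple of $3$, and put $m=T^++D+1$. Choose $x^0\in\mathcal S(T^+,m)$, and let $x^i$ be the unique tall $N_i$-image of $x^{i-1}$. Applying Lemma 6.3 to initial segments gives (a).

For (b), let $C\in Q_i(t)$. We have $x^i_{t+1}\in x^i_t=x^{i-1}_t\otimes C$. So there are $y\in x^{i-1}_t$ and an edge $C\to C'$, enabled at $x^{i-1}_t\to y$, with $y\otimes C'=x^i_{t+1}$. The chain $(x^{i-1}_0,\dots,x^{i-1}_t,y)$ then has the tall image $(x^i_0,\dots,x^i_{t+1})$. Injectivity in Lemma 6.3 gives $y=x^{i-1}_{t+1}$, so $C'$ is a successor of $C$.

For (c), choose $x^0$ uniformly at random. By Lemma 6.3, every $x^i$ is then uniform in $\mathcal S(T^+,m)$. A uniform chain can be generated backwards. Its last entry is a uniform set of height $D+1$, and $x_t$ is a uniform subset of $V_{m-t-1}$ containing $x_{t+1}$.

So for $t\le T$, whatever the later entries are, $x_t\supseteq V_{J-1}$ has probability at least $\delta=2^{-|V_{J-1}|}$. By truncation, any two sets that include $V_{J-1}$ and have the same owner are $\approx_J$-equivalent. Split each block into $\ell/3$ consecutive triples. The probability that (c) fails for some $i$ and some block is then at most
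$$2rs\,(1-\delta^2)^{\ell/3}.$$
Since $r,s,\delta$ do not depend on $\ell$, this is less than $1$ for large $\ell$. ⊣

Fix the chains constructed in this proof. Let $Q(t)=Q_1(t)\times\dots\times Q_r(t)$, and take successors of tuples coordinatewise. The next lemma shows that the factors, moving independently, simulate the $p$-transitions of $W(G)$.

**Lemma 6.5.** *There are maps $\phi_t:Q(t)\to\{1,\dots,n,z_1,\dots,z_n\}$ for $0\le t\le T$, with $\phi_0(I_1,\dots,I_r)=1$, such that for $t<T$ and $\mathbf C\in Q(t)$,*
$$\{\phi_{t+1}(\mathbf C'):\mathbf C'\text{ is a successor of }\mathbf C\}=\{q:\phi_t(\mathbf C)\xrightarrow{p}q\}.\tag{1}$$

**Proof.** Build a board from a path $v_0\to\dots\to v_{T^+}$ of $p$-edges, with $v_0$ owned by $a$. Join $v_{T^+}$ to a new vertex by a $p$-edge and a $\neg p$-edge in each direction. If $\mathcal C=K45$, also add *side edges*, labelled $p$, from $v_t$ to $y|J$ for all $t<T^+$ and $y\in x^0_t$.

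In both cases Lemma 6.2 applies to $v_0$. Induction on $j$ gives $v_t\approx_jx^0_t$ for $j\le\min(J,T^+-t)$. Write $v\otimes\mathbf C$ for $v\otimes C_1\otimes\dots\otimes C_r$.

*Claim 1. Let $\mathbf C\in Q(t)$ and $t\le T+J$. The out-neighbours of $v_t\otimes\mathbf C$ are the vertices $v_{t+1}\otimes\mathbf C'$, for the successors $\mathbf C'$ of $\mathbf C$, together with some vertices of height at most $J$.*

Side edges give out-neighbours of height at most $J$. An edge over $v_t\to v_{t+1}$ is obtained by choosing enabled edges $C_i\to C'_i$ for $i=1,\dots,r$ in turn. Suppose the first $i-1$ choices were successors. By (a) and Lemma 6.1, the ends of the edge built so far are $\approx_{J-(i-1)d}$-equivalent to $x^{i-1}_t$ and $x^{i-1}_{t+1}$. So it enables the same edges $C_i\to C'_i$ as $x^{i-1}_t\to x^{i-1}_{t+1}$ does.

After such a choice, the new head is $\approx_{D+1}$-equivalent to $x^{i-1}_{t+1}\otimes C'_i$. Hence either $C'_i$ is a successor of $C_i$, or the head has height at most $D$, and later factors cannot increase it. This proves Claim 1.

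By Claim 1 and (b), the vertex $v_t\otimes\mathbf C$ has height greater than $J$ whenever $t\le T$ and $\mathbf C\in Q(t)$. On the side of $W(G)$, the out-neighbours of $v_t\otimes q$ of height greater than $J$ are exactly the vertices $v_{t+1}\otimes q'$ with $q\xrightarrow{p}q'$.

*Claim 2. For $t\le T$, the vertices $v_t\otimes q$ with $q\ne z_0$ are pairwise non-bisimilar.*

Let the *score* of a vertex be the length of the longest path of $\neg p$-edges from it. For a vertex at level $t$, let its *spectrum* be the set of positive scores at the ends of its paths of length $T^+-t$. At a fixed level, the spectrum is invariant under $\simeq$.

The spectrum of $v_t\otimes z_h$ is $\{h\}$, and that of a pure vertex is empty. If $T^+-t\ge2$, the spectrum of $v_t\otimes h$ contains $h$ and every out-neighbour of $h$ in $G$, so it has at least two elements. Finally, for $t\leq T$, the only singleton spectrum among the out-neighbours of $v_t\otimes h$ is $\{h\}$. This proves Claim 2.

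Define $\phi_t(\mathbf C)$ to be the mode $q\ne z_0$ with $v_t\otimes\mathbf C\simeq v_t\otimes q$. It is unique by Claim 2. For $t=0$ it exists, and equals $1$, by Lemma 6.2. Bisimilarity preserves height, so it matches the out-neighbours of height greater than $J$ on the two sides. This gives existence at $t+1$, together with (1). ⊣

**Proof of Theorem 3.4.** Call a tuple *live* if its $\phi$-value is a vertex of $G$. Every live tuple before time $T$ has a live successor.

For $C\in Q_i(t)$, let $\Omega_i(C,t)\subseteq Q_i(T)$ be its set of descendants at time $T$. These sets are nonempty, and they can only shrink along successors. By (1), the values of $\phi_T$ on $\prod_i\Omega_i(C_i,t)$ are the modes reachable from $\phi_t(\mathbf C)$ by exactly $T-t$ $p$-transitions.

*Step 1: a stable interval.* The *weight* of a tuple is $\sum_i|\Omega_i(C_i,t)|$, a number between $1$ and $s$. Start from the tuple at time $0$. Whenever the current tuple has a live descendant of smaller weight exactly $2\ell$ steps later, move to it. After at most $s-1$ moves we stop at a live tuple $\mathbf C^*$, at a time $t_0$ with $t_1:=t_0+2\ell\le T$.

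Put $\Omega_i^*=\Omega_i(C_i^*,t_0)$. Every live descendant of $\mathbf C^*$ up to time $t_1$ has these same sets, since it extends to a live descendant at time $t_1$.

From now on we consider only times in $[t_0,t_1]$, and keep in $Q_i(t)$ only the descendants of $C_i^*$. All remaining tuples descend from $\mathbf C^*$, and there is a live tuple at each time.

*Step 2: only one factor decides.* Call $C\in Q_i(t)$ *open* at time $t$ if $\Omega_i(C,t)=\Omega_i^*$, and *closed* otherwise. The coordinates of a live tuple are open. Conversely, $\phi_T$ is not constant on $\prod_i\Omega_i^*$, whereas the only $p$-transition from $z_h$ leads to $z_h$. So a tuple is live exactly when all its coordinates are open.

Let $C\in Q_i(t)$ be closed. Substituting it into a live tuple at time $t$ gives a tuple with some value $z_h$. Hence $\phi_T$ is constantly $z_h$ on the box
$$\Omega_i(C,t)\times\prod_{j\ne i}\Omega_j^* .$$
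Call $h$ the *colour* of $C$ at time $t$. Any tuple with this coordinate has value $z_h$, since it is not live and its descendants at time $T$ lie in the box. A successor of $C$ is closed and has the same colour.

The boxes of closed cells from two different factors intersect, even if the times differ. Such cells therefore have the same colour. But at least two colours occur. Indeed, if $\mathbf C^*$ has value $h$ and $h\to h'\neq h$ in $G$, then both $z_h$ and $z_{h'}$ occur as values by time $t_0+2$.

Two closed cells of different colours must belong to one factor $N_i$. A closed cell of any other factor would have both colours. So all closed cells belong to $N_i$.

*Step 3: this factor tracks $G$.* Let $C\in Q_i(t)$ be open, with $t<t_1$. Any tuple with $i$-th coordinate $C$ is live, say with value $h$. By (1), it has successors that are not live, and they all have value $z_h$. So $C$ has closed successors, and all of them have colour $h$.

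Thus $h$ depends only on $C$ and $t$, and we put $f_t(C)=h$. By (1), these maps satisfy the condition of Definition 3.3 in $\Gamma(N_i)$ whenever $t+1<t_1$.

*Step 4: it does so outside the truthful cells.* By (c), choose $t$ with $t_0+\ell\le t<t_1-2$ and $x^{i-1}_t\approx_Jx^{i-1}_{t+2}$. Suppose an open cell $C\in Q_i(t)$ is truthful, and let $C'$ be a successor of $C$ through an event $e$.

Since $e$ is reflexive for both agents, it is also an edge $C'\to C$. By Lemma 6.1(1), it is enabled at $x^{i-1}_{t+1}\to x^{i-1}_{t+2}$. By Lemma 6.1(2), $x^{i-1}_{t+2}\otimes C$ is tall. So $C$, at time $t+2$, is a successor of each of its own successors.

Let $h=f_t(C)$. One successor of $C$ is closed with colour $h$, so $C$ is closed with colour $h$ at time $t+2$. Another successor is open with value $h'\ne h$, and all its closed successors have colour $h'$. This is a contradiction.

So no open cell at time $t$ is truthful. The same holds at earlier times, because an open cell has an open descendant at time $t$, and cells reachable from truthful cells are truthful.

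*Step 5: periodicity.* There are at most $(n+1)^s\le\ell$ partial maps from the cells of $N_i$ to $G$. Hence two of the nonempty maps $f_{t_0},\dots,f_t$ coincide. Repeating the segment between them forever shows that $\Gamma^\circ(N_i)$ carries $G$. ⊣

### 6.3 Proofs for Section 4

**Proof of Proposition 4.3.** We count edges of the expander $G$ with multiplicity. For vertex sets $X,Y$, the expander mixing lemma [12, Lemma 2.5] gives
$$e(X,Y)\le\frac{\Delta|X||Y|}{n}+\frac\Delta8\sqrt{|X||Y|}.$$
It follows that

> (E) if every vertex of $X$ sends at least half of its edges into $Y$, and $|Y|\le n/4$, then $|Y|\ge4|X|$.

Let the maps $f_t$ witness that $\Gamma^\circ(\alpha)$ carries $G$. A *position* is a pair $(C,t)$ with $C\in\operatorname{dom}f_t$, and its *value* is $f_t(C)$. A *move* goes from $(C,t)$ to a position $(C',t+1)$ along an edge $C\to C'$.

For a set $S$ of at most $n/8$ cells, let $(B_t(S))_{t\geq0}$ be the least family of vertex sets such that $B_t(S)$ contains $f_t(S)$ and every vertex sending at least half of its edges into $B_{t+1}(S)$. Build this family in stages, starting from the sets $f_t(S)$. If all sets at one stage have size at most $2|S|$, then by (E) all sets at the next have size at most $|S|+|S|/2$. Hence $|B_t(S)|\le n/4$.

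Call $(C,t)$ *$S$-free* if its value is outside $B_t(S)$. This implies $C\notin S$. Every position is $\emptyset$-free. If $S\subseteq S'$, then $S'$-free positions are $S$-free.

*Claim. Let $|S|,|S'|\le n/8$. From any $S$-free position, some nonempty sequence of moves through $S$-free positions ends at an $S'$-free position.*

Let the starting time be $t$, and let $X_j$ be the set of values reached in $j$ such moves. Each $h\in X_j$ sends more than half of its edges outside $B_{t+j+1}(S)$. By Definition 3.3, all those edges end in $X_{j+1}$. By (E), the sets grow until $|X_j|>n/4$ for some $j\ge1$. Then $X_j\not\subseteq B_{t+j}(S')$, which proves the claim.

*Variables.* Suppose $\alpha$ has $k<\lfloor n/16\rfloor$ variables, so that $2k+2\le n/8$. Call a node $\nu$ *occupied* if some $\mathrm{Out}(\nu)$-free position has its cell located in the subtree of $\nu$. The root is occupied.

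Let $\nu$ be occupied, and apply the claim with $S=\mathrm{Out}(\nu)$ and $S'=\mathrm{Out}(\nu)\cup\mathrm{In}(\nu)$. By Lemma 4.1(1), the moves stay in the subtree of $\nu$. By Lemma 4.1(2), the last cell is not located at $\nu$. It is therefore located in the subtree of a child, and by Lemma 4.1(4) that child is occupied. So every occupied node has an occupied child, which is impossible in a finite tree.

*Size.* For an $S$-free position $y$, let $Z_S(y)$ be the set of cells of positions reachable from $y$ through $S$-free positions, including $y$. Call $y$ *$S$-minimal* if all these positions have the same set $Z_S$. From any $S$-free position we can reach an $S$-minimal one, by minimizing $|Z_S|$. By the claim, an $S$-free move is always available. So if $y$ is $S$-minimal, each cell of $Z_S(y)$ is joined to each cell of $Z_S(y)$ by a nonempty path inside $Z_S(y)$.

We construct sets $S_j$ with $|S_j|\le2j$ and $S_j$-minimal positions $y_j$, for $j\le\lfloor n/16\rfloor$. Start with $S_0=\emptyset$, and write $Z_j=Z_{S_j}(y_j)$.

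Given $Z_j$, weight each node of the syntax tree by the number of cells of $Z_j$ located there. Choose a centroid $\nu$, so that each component left by deleting $\nu$ has weight at most $|Z_j|/2$. Put $S_{j+1}=S_j\cup\mathrm{In}(\nu)$. By the claim, move from $y_j$ through $S_j$-free positions to an $S_{j+1}$-free one. Continue from there to an $S_{j+1}$-minimal position $y_{j+1}$.

Then $Z_{j+1}\subseteq Z_j$, and $Z_{j+1}$ avoids $\mathrm{In}(\nu)$. By Lemma 4.1(2), none of its cells is located at $\nu$. By Lemma 4.1(3) and strong connectivity, if one of them is located in the subtree of a child of $\nu$, then all are. So $Z_{j+1}$ lies in one component, and $|Z_{j+1}|\le|Z_j|/2$.

The last set is nonempty, so $|Z_0|\ge2^{\lfloor n/16\rfloor}$. The size of $\alpha$ is at least $|Z_0|$. ⊣

**Proof of Theorem 4.4.** For $k\ge2$, let $G$ be the complete digraph with loops on $k$ vertices. For $k=1$, let $G$ be the cycle $1\to2\to1$. Put $W_k=W(G)$. Part 2 follows from Theorem 3.4 and Proposition 4.2, since $\Gamma^\circ$ is empty for an $S5$ action.

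For part 1, take a mode $q$ and terms $P_{q'}$ for the targets of its transitions. Put
$$\beta_q=\bigcap_{c\in\{a,b\}}\ p|_c\,L_c\big(\ \chi|_{\bar c}P_{q'}\ :\ q\xrightarrow{\chi}q'\ \big).$$
The cell $\mathrm{pt}_c(\beta_q)$ has one event for each transition $q\xrightarrow{\chi}q'$. That event has precondition $\chi$ and $\bar c$-successors $\mathrm{pt}_{\bar c}(P_{q'})$.

Define closed terms $\zeta_h=\mu X_1.\beta_{z_h}$, using $P_{z_h}=X_1$ and, for $h\geq1$, $P_{z_{h-1}}=\zeta_{h-1}$. For a vertex $h$ and a set $S$ of vertices, let $\tau_{h,S}=X_h$ if $h\in S$. Otherwise let $\tau_{h,S}=\mu X_h.\beta_h$, using $P_{z_h}=\zeta_h$ and $P_{h'}=\tau_{h',S\cup\{h\}}$.

The program $L_b(p|_a\tau_{1,\emptyset})$ is bisimilar to $W(G)$: relate the actual events, and relate every other event to the edge for its transition and owner. For $k\ge2$ the program has $k$ variables. For $k=1$ the variable $X_2$ is never called, and its binder can be dropped. ⊣

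**Proof of Theorem 4.5.** For part 1, let $\Delta$ be the fixed degree of the expanders of Section 4.1. Let $n$ be the largest square with $(2\Delta+6)n+3\le m$, so that $n=\Omega(m)$. Take $W(G)$ for an expander $G$ on $n$ vertices. It has at most $m$ events, and Theorem 3.4 and Proposition 4.3 give the bounds.

For part 2, let $N$ have $m$ events. Distinct nonempty $c$-cells are disjoint, so $\Gamma(N)$ has at most $2m$ nonempty cells and at most $2m$ edges. For a nonempty $c$-cell $C$ and a set $S$ of cells, let $\tau_{C,S}=X_C$ if $C\in S$. Otherwise let
$$\tau_{C,S}=\mu X_C.L_c(\gamma_e:e\in C),$$
where $\gamma_e=pre(e)|_{\bar c}\,\tau_{\bar c[e],\,S\cup\{C\}}$ if $\bar c[e]\ne\emptyset$, and $\gamma_e=\ ?pre(e)$ otherwise.

Let $e_0$ be the actual event. Join by $\cap$ the terms $pre(e_0)|_c\,\tau_{c[e_0],\emptyset}$ for which $c[e_0]\neq\emptyset$. If there are none, take $?pre(e_0)$. Relating each event of this program to the event of $N$ it copies gives a bisimulation.

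The program has at most $2m$ variables. Within each of the two terms, the occurrences of the $\gamma_e$ correspond to paths from a fixed cell whose vertices, except possibly the last, are distinct. Such a path is determined by its set of edges, so there are at most $4^m$ of them. Hence the size is $O(4^m)$. ⊣
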